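# The Cost of Layout-Transparent Codecs in Machine Learning Model Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-local codec placement keeps a tensor compressed across reshape and transpose operators by assuming that its codec commutes with them. Element-wise codecs satisfy this assumption, and I ask how much better a codec can be while still satisfying it. For every tensor size $N$ divisible by $8$, I determine the group of rearrangements that reshapes and transposes generate. If $N$ is a power of two, the group only permutes address bits. Otherwise, up to parity conditions, it contains every rearrangement that fixes both ends of the array and commutes with reversal. On Gaussian data, commuting codecs therefore reach the Shannon bound at power-of-two sizes, while at the other sizes they are asymptotically equivalent to entropy-coded two-dimensional quantizers. At high rate, this forfeits more than $86\%$ of the advantage of vector quantization over entropy-coded scalar quantization. Deciding whether one given chain of reshapes and transposes commutes with a block codec takes linear time at power-of-two sizes and is coNP-complete at sizes $3\cdot 2^k$.

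## 1 Rationale

A **codec** is a lossy encoder followed by its decoder. Spallanzani [2026] places codecs in a computational graph using a *commutation table*, which lists the operators that a codec can cross with unchanged parameters. Each entry is stated once and applies wherever the operator occurs. The framework admits block and vector quantizers, but it is evaluated on element-wise quantization, with a table that declares `view` and `permute` transparent.

Which codecs can satisfy these two entries? The same question for split and concatenate is easy, since those operators realize every permutation of a tensor's items. View and permute look much weaker, because they only regroup and reorder axes. However, regrouping can cut across earlier axes. After a $2\times3$ array is transposed, it can be viewed as $2\times 3$ again, and its new rows mix the old rows and columns. The answer thus depends on the group that such chains generate.

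Four lines of work are closest to this one.

- *Mixed-radix shuffles.* Davio [1981] and Ronse [1983] study axis permutations as permutations of flat addresses. D'Angeli and Donno [2017] introduce the group that they generate for a given shape. They show that it does not depend on the order of the axes, and that it is a symmetric group when all axes have equal length. I know of no classification for mixed shapes with three or more axes.
- *Card shuffles.* Diaconis, Graham, and Kantor [1983] determine the group generated by the perfect in- and out-shuffles. Reversal symmetry, two parities, and an exception at powers of two all appear in their theorem. It does not apply here: the in-shuffle moves the first item, which no view or permute can do.
- *Permutation codes.* Codebooks closed under all permutations perform like entropy-coded scalar quantizers [Berger, 1972]. I adapt the orbit counting behind this fact.
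- *Reversible circuits.* Their equivalence problem is coNP-complete [Jordan, 2014]. I obtain reversible gates from views and permutes, then apply the register construction of Ben-Or and Cleve [1992].

For sizes divisible by $8$, this work 1) determines the group, 2) derives the best rate available to a commuting codec, and 3) determines the complexity of checking commutation chain by chain.

## 2 The layout group

Tensors are stored in row-major order, at addresses $[N]=\{0,\dots,N-1\}$. A **step** views the flat array with some shape, permutes the axes, and flattens the result. A **chain** is a sequence of steps. The permutations of $[N]$ realized by chains form the **layout group** $G_N$.

The **mirror** of address $i$ is $\bar i=N-1-i$. Mirroring reverses every axis of every shape, so it commutes with each step. Each step also fixes $0$ and $N-1$. For even $N$, the other addresses form $m=N/2-1$ **pairs** $\{i,\bar i\}$. This suggests three groups:

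- $M_N$, of order $2^m m!$, contains the permutations that fix $0$ and commute with mirroring;
- $M_N^{+}$, of order $2^{m-1}m!$, contains the even permutations in $M_N$;
- $M_N^{++}$, of order $2^{m-2}m!$, contains the elements of $M_N^+$ that also permute the pairs evenly.

**Theorem 1.** *Let $N$ be divisible by $8$. Three steps suffice to generate $G_N$, and the following holds.*

- *If $N=2^k$, then $G_N\cong \mathrm{Sym}(k)$.*
- *If $N$ is not a power of two and $N\equiv 8 \pmod{16}$, then $G_N=M_N^{+}$.*
- *If $N$ is not a power of two and $N\equiv 0\pmod{16}$, then $G_N=M_N^{++}$.*

The first case is known [D'Angeli and Donno, 2017]. The other two come from a single carry. In shape $(2,n)$ with $n$ odd, the consecutive addresses $n-1$ and $n$ differ only in their last bit but lie in different rows. As a result, a chain that cancels elsewhere moves exactly six of $4n$ items. Commutators spread this defect over the whole array.

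Formally, a codec is a Borel map $Q:\mathbb R^N\to\mathbb R^N$ with finite range and $Q\circ Q=Q$. The range is its **codebook**. Commuting with view means that the same flat map is used for every shape. Commuting also with permute means that $Q$ commutes with $G_N$, in which case I call it **transparent**.

The **rate** of $Q$ is $N^{-1}\log_2|Q(\mathbb R^N)|$. Its **distortion** is $N^{-1}\mathbb E\|X-Q(X)\|^2$ for standard Gaussian $X$. A point $(R,D)$ is **achievable** along a sequence of sizes $N\to\infty$ if there are transparent codecs with rate at most $R+o(1)$ and distortion at most $D+o(1)$.

Two rate functions are relevant. The first is Shannon's, $R_\infty(D)=\frac12\log_2(1/D)$. For the second, couple a standard Gaussian $X\in\mathbb R^2$ with a finitely valued $Y\in\mathbb R^2$ whose law is invariant under swapping coordinates. Let $\mathcal R_2$ be the closure of the set of points $(R,D)$ for which some such coupling satisfies
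$$H(Y)\le 2R,\qquad \mathbb E\|X-Y\|^2\le 2D. \tag{1}$$
Let $R_2(D)=\min\{R:(R,D)\in\mathcal R_2\}$.

**Theorem 2.** *Let $0<D<1$.*

- *Along powers of two, the least achievable rate is $R_\infty(D)$.*
- *Along any sequence of multiples of $8$ that are not powers of two, it is $R_2(D)$.*
- *As $D\to0$,*
$$\tfrac12\log_2\tfrac e2-o(1)\;\le\; R_2(D)-R_\infty(D)\;\le\;\tfrac12\log_2\tfrac{5\pi e}{18\sqrt3}+o(1).$$

In the second case, an optimal codec quantizes each item jointly with its mirror, and no larger grouping helps.

A compiler could instead drop the two table entries and examine only the chains that occur in its graph. Fix a block length $B=2^\beta\ge2$. A **block codec** applies a fixed map $Q_0$ to each aligned run of $B$ items, where $Q_0$ commutes with permutations of its entries and is not element-wise. Shared-scale formats [Rouhani et al., 2023] have this form.

**Theorem 3.** *Fix an odd $n$ and a block codec. The input is a chain on $N=2^kn$ items, with $k\ge\beta$ and shapes written in binary. Consider deciding 1) whether the chain is the identity, and 2) whether it commutes with the codec.*

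- *If $n=1$, both problems are solvable in linear time.*
- *If $n\ge3$, both problems are coNP-complete.*

## 3 Evaluation

The figures below are computed from the theorems and involve no measurements. Table 1 applies Theorem 1 to the input shapes used by Spallanzani [2026] and to one nearby shape.

| Model | Shape | $N$ | $m$ | $G_N$ |
|---|---|---|---|---|
| ShuffleNetV2 | $(1,3,224,224)$ | $2^{10}\cdot147$ | $75263$ | $M_N^{++}$ |
| U-Net, SigLIP | $(1,3,512,512)$ | $2^{18}\cdot3$ | $393215$ | $M_N^{++}$ |
| SmolLM2 | $(1,128,576)$ | $2^{13}\cdot9$ | $36863$ | $M_N^{++}$ |
| Comparison | $(1,128,512)$ | $2^{16}$ | $32767$ | $\mathrm{Sym}(16)$ |

*Table 1: Layout groups. The group order has $14$ decimal digits at width $512$ and more than $160{,}000$ at width $576$.*

| Codec class | Excess rate as $D\to0$ |
|---|---|
| Entropy-coded scalar [Gray and Neuhoff, 1998] | $0.2546$ |
| Transparent, $8\mid N$, not a power of two | $0.2213$–$0.2269$ |
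| Transparent, $N$ a power of two | $0$ |

*Table 2: Bits per item above the Shannon bound, for large $N$. The upper figure in the middle row is attained by a hexagonal lattice applied to mirror pairs.*

Theorem 1 also limits chain simplification. At power-of-two sizes, every chain collapses to one step. At any size, a step is described by two orderings of the prime factors of $N$, so there are at most $2^{O(\log N\log\log N)}$ steps. In the last two cases of Theorem 1, the group has $2^{\Theta(N\log N)}$ elements. Some chains therefore have no equivalent shorter than $\Omega(N/\log\log N)$ steps.

## 4 Discussion

A commutation rule for view and permute is asymptotically free when tensor sizes are powers of two. With one odd factor, a rule valid in every context costs rate, and an exact check for each context is coNP-complete. The lower bound on rate uses only that the codebook is closed under layout changes, so it holds for every encoder.

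Spallanzani [2026] asks which transformations of codec parameters are compatible with linear-time placement. Theorem 3 identifies a natural obstruction. Suppose a compiler carries a block structure through a chain $\pi$, turning $Q$ into $\pi Q\pi^{-1}$. Two branches $\pi$ and $\pi'$ deliver the same codec exactly when $\pi^{-1}\pi'$ commutes with $Q$, so reconciling them exactly is coNP-complete. This hardness is relative to the size of the graph's description. It does not exclude conservative checks, or tracing all $N$ addresses.

Divisibility by $8$ cannot be weakened to divisibility by $4$. The group $G_{44}$ is generated by doubling modulo $43$ and by the step exchanging $4j+1$ with $4j+2$ for every $j$. Both preserve
$$\{1,2,4,8,11,16,21,22,27,32,35,39,41,42\},$$
so $G_{44}$ is not even transitive on $\{1,\dots,42\}$. I do not classify sizes that are not divisible by $8$, and I do not close the $0.006$-bit interval in Table 2.

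## A Pseudocode & proofs

### Notation

**Permutations.** Products are composed from right to left, and $\Omega_N=\{1,\dots,N-2\}$. Given a permutation $\theta$ of $[L]$, the permutation $1_b\otimes\theta\otimes1_d$ applies $\theta$ to the middle index of shape $(b,L,d)$. It is a step whenever $\theta$ is one.

**Twin cycles.** For $a,b,c\in\Omega_N$ in distinct pairs, the **twin cycle** $\langle a,b,c\rangle$ is $(a\ b\ c)(\bar a\ \bar b\ \bar c)$. It has order three, so it lies in $M_N^{++}$. For $\Gamma\le M_N$, let $T(\Gamma)$ be the subgroup generated by the twin cycles in $\Gamma$. It is normal in $\Gamma$. Hence an element of $\Gamma$ that sends one point of a $T(\Gamma)$-orbit into that orbit preserves the orbit.

**States.** Let $N=2^kn$ with $n\ge3$ odd. In shape $(2,\dots,2,n)$, an address is a **state** $(x_1,\dots,x_k;z)$ with bits $x_i$ and $z\in[n]$. The **halving step** $\kappa$ swaps the last two axes of shape $(2^{k-1},n,2)$. With $w=x_kn+z$, it acts as
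$$(x_k;z)\mapsto(w\bmod2;\ \lfloor w/2\rfloor).$$
Let $\Gamma_N\le G_N$ be generated by $\kappa$ and the permutations of the $k$ bits. Since $\mathrm{Sym}(k)$ has two generators, three steps generate $\Gamma_N$.

### Layout group

#### Proof of Theorem 1

If $N=2^k$, each axis is a run of address bits, so each step permutes those bits. Shape $(2,\dots,2)$ realizes every such permutation, and two of them generate the group.

Otherwise, Theorems 7 and 8 give $M_N^{++}\le\Gamma_N\le G_N$ by induction on $k\ge 3$.

For the upper bound, split all axes into axes of prime length. Every step becomes a product of adjacent swaps $1_b\otimes\theta\otimes1_d$, where $\theta$ transposes a $p\times q$ array with $p,q$ prime. The number $bd=N/(pq)$ is even, so Theorem 4 gives $G_N\le M_N^+$.

If $16\mid N$, then $4\mid bd$, and Theorem 4 gives $G_N\le M_N^{++}$. If $N\equiv8\pmod{16}$, consider the swap of two adjacent bits, which lies in $\Gamma_N$. For this step, $\theta=(1\ 2)$ and $bd/2$ is odd, so it permutes the pairs oddly. Thus $\Gamma_N=G_N=M_N^+$. ∎

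**Theorem 4.** *Let $\theta$ be a permutation of $[L]$ that fixes $0$ and commutes with mirroring. If $bd$ is even, then $1_b\otimes\theta\otimes1_d$ lies in $M_{bLd}^+$, and its sign on pairs is $\operatorname{sgn}(\theta)^{bd/2}$.*

*Proof.* The permutation fixes $0$ and commutes with mirroring. It consists of $bd$ disjoint copies of $\theta$, so it is even. Since $bd$ is even, mirroring matches each copy with a different copy. The action on pairs, including the fixed pair of end addresses, therefore consists of $bd/2$ copies of $\theta$. ∎

**Theorem 5.** *Let $\Gamma\le M_N$ and $m\ge5$. If $T=T(\Gamma)$ is transitive on $\Omega_N$, then $T=M_N^{++}$.*

*Proof.* A transitive permutation group generated by $3$-cycles is alternating, so $T$ induces $\mathrm{Alt}(m)$ on the pairs. By conjugation, every $3$-cycle of pairs is induced by a twin cycle in $T$.

An element of $T$ that acts trivially on pairs flips a set $S$ of pairs, with $|S|$ even. Suppose some such $S$ is non-empty and proper. Choose a $3$-cycle $\sigma$ of pairs whose support meets both $S$ and its complement. Multiplying the element by its conjugate flips $S\triangle\sigma S$, which has size two. Conjugates of this product generate all even flips. Hence $|T|=2^{m-1}\cdot m!/2$, and $T=M_N^{++}$.

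Now suppose that no such $S$ exists. Then the following property holds:

$(*)$ An element of $T$ that acts trivially on pairs and fixes a point of $\Omega_N$ is the identity.

Fix $\langle a,b,c\rangle\in T$. Every other pair has a member $d$ such that $T$ contains $\langle a,b,d\rangle$ or $\langle a,\bar b,d\rangle$. In the second case, $\langle a,\bar b,d\rangle^{-1}\langle a,b,c\rangle$ sends $a$ to $\bar a$ and cycles the pairs of $b,c,d$. Its cube acts trivially on pairs, flips the pair of $a$, and fixes a fifth pair pointwise, contradicting $(*)$.

So the first case always holds. Let $O$ consist of $a,b,c$ and the chosen points $d$. It contains one point from each pair. The twin cycles just found generate a subgroup $T_0$ that preserves $O$ and acts on it as $\mathrm{Alt}(O)$. Each twin cycle in $T$ agrees on pairs with one in $T_0$, and equals it by $(*)$. Thus $T=T_0$, contradicting transitivity. ∎

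**Theorem 6.** *For odd $n\ge3$, the group $\Gamma_{4n}$ contains*
$$\tau=\big\langle(1,0;0),\ (0,1;0),\ (1,1;n-2)\big\rangle.$$

*Proof.* Write states as $(x,y;z)$. Let $u$ swap $x$ and $y$, and let $t=\kappa^{-1}u\kappa$. The involution $t$ swaps $x$ with the last bit of $yn+z$. Since $n$ is odd, its non-trivial exchanges are
$$(1,y;z)\leftrightarrow(0,y;z+1)\quad\text{for } y+z\text{ even and } z\le n-2, \tag{2}$$
$$(1,0;n-1)\leftrightarrow(0,1;0). \tag{3}$$

Join two states when $t$ or $u$ exchanges them. Apart from isolated states, the components are the following paths.

- For odd $z$, the single edge $(1,0;z)\overset{u}{-}(0,1;z)$.
- For even $z$ with $0<z<n-1$, the path
$$(0,0;z+1)\overset{t}{-}(1,0;z)\overset{u}{-}(0,1;z)\overset{t}{-}(1,1;z-1).$$
- One path with six states:
$$(0,0;1)\overset{t}{-}(1,0;0)\overset{u}{-}(0,1;0)\overset{t}{-}(1,0;n-1)\overset{u}{-}(0,1;n-1)\overset{t}{-}(1,1;n-2).$$

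The product $tu$ is a single cycle on each path, so $(tu)^4$ is trivial outside the last one. Number the states of that path $v_1,\dots,v_6$, so that $\bar v_i=v_{7-i}$. On it, $tu=(v_1\,v_2\,v_4\,v_6\,v_5\,v_3)$. Therefore $(tu)^4=(v_2\,v_3\,v_6)(v_5\,v_4\,v_1)=\tau$. ∎

**Theorem 7.** *For odd $n\ge3$, the group $\Gamma=\Gamma_{8n}$ has the following properties:*

- *it is transitive on $\Omega_{8n}$;*
- *it contains $M_{8n}^{++}$.*

*Proof.* Conjugating by bit permutations allows $\kappa$ to act on any one bit together with $z$. Likewise, $t$ and $\tau$ can act on any ordered choice of two bits together with $z$.

For the first claim, let $[j;z]$ denote the states with exactly $j$ ones and last coordinate $z$. These states lie in one orbit. The following moves are available.

1. From $[0;z]$ with $z>0$, repeated halving reaches a state with a single one. By mirroring, $[3;z]$ with $z<n-1$ reaches a state with two ones.
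2. From $[2;z]$ with $z\le n-2$, take a one as $x$. The other two bits differ, so one of them can serve as $y$ in (2). This reaches $[1;z+1]$.
3. Exchange (3) takes $[2;n-1]$ to $[2;0]$, and $[1;0]$ to $[1;n-1]$.
4. From $[1;z]$, halve using a zero bit. This reaches $[1;z/2]$ for even $z$ and $[2;(z-1)/2]$ for odd $z$. Using move 2 in the odd case, it reaches $[1;\lceil z/2\rceil]$.

Moves 1–3 bring every point of $\Omega_{8n}$ to some $[1;z]$ with $z\ge1$. Repeating move 4 then reaches $[1;1]$, so $\Gamma$ is transitive.

For the second claim, write a state by its three bits, unstarred if $z=0$ and starred if $z=n-2$. Applying $\tau$ to bits $(1,2)$ and to bits $(1,3)$ gives
$$\tau_{12}=\langle100,\,010,\,110^*\rangle\,\langle101,\,011,\,111^*\rangle,$$
$$\tau_{13}=\langle100,\,001,\,101^*\rangle\,\langle110,\,011,\,111^*\rangle.$$
The nine states shown lie in distinct pairs. Indeed, the mirror of an unstarred state has $z=n-1$, while the mirror of a starred state shown has $z=1$ and at most one bit equal to one.

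The group generated by $\tau_{12}$ and $\tau_{13}$ acts as $\mathrm{Alt}(5)$ on $\{100,010,001,110^*,101^*\}$ and as $\mathrm{Alt}(4)$ on $\{101,110,011,111^*\}$. The first of these groups is perfect, and the second has trivial second derived subgroup. So the second derived subgroup of the generated group acts as $\mathrm{Alt}(5)$ on the five states and fixes the four. In particular, $\langle100,010,001\rangle\in\Gamma$.

Let $O$ be the $T(\Gamma)$-orbit containing these three states. Bit permutations permute them, and $\kappa$ fixes $100$. Every generator of $\Gamma$ therefore preserves $O$. By the first claim $O=\Omega_{8n}$, and Theorem 5 applies. ∎

**Theorem 8.** *Let $N=2^kn$ with $k\ge3$ and $n\ge3$ odd. If $M_N^{++}\le\Gamma_N$, then $M_{2N}^{++}\le\Gamma_{2N}$.*

*Proof.* For each $f\in\Gamma_N$, the group $\Gamma_{2N}$ contains $1_2\otimes f$. It also contains the map $i\mapsto(i\bmod2)N+\lfloor i/2\rfloor$, which is $\kappa$ followed by a rotation of the bits. Conjugating by this map shows that $f\otimes1_2\in\Gamma_{2N}$.

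In particular, $\Gamma_{2N}$ contains
$$g=\langle2,3,N/2-1\rangle\otimes1_2,\qquad h=1_2\otimes\langle1,2,3\rangle.$$
Within the lower half $[N]$ of $[2N]$, their supports are $\{4,5,6,7,N-2,N-1\}$ and $\{1,2,3,N-4,N-3,N-2\}$. These sets meet only in $N-2$, and $g(N-2)=4$. In twin cycles of $[2N]$,
$$h=\langle1,2,3\rangle\langle N-2,N-3,N-4\rangle,\qquad ghg^{-1}=\langle1,2,3\rangle\langle4,N-3,N-4\rangle.$$
Hence $ghg^{-1}h^{-1}=\langle N-2,4,N-3\rangle$.

The group $M_N^{++}$ sends $(4,N-3)$ to any two points of $\Omega_N$ that lie in distinct pairs of $[N]$. Conjugating by $1_2\otimes M_N^{++}$ therefore puts all of $\Omega_N$ in one orbit $O$ of $T(\Gamma_{2N})$.

The group $M_N^{++}\otimes1_2$ fixes address $1$, so it preserves $O$. The images of $2$ and $3$ under this group give $\{2,\dots,2N-3\}\subseteq O$. Thus $O$ meets its mirror image, which is also an orbit, and so contains $\bar1=2N-2$. Now $O=\Omega_{2N}$, and Theorem 5 applies. ∎

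### Rate

#### Proof of Theorem 2

Shannon's theorem states that, without the transparency constraint, the least achievable rate is $R_\infty(D)$ [Cover and Thomas, 2006, Chapter 10]. For $N=2^k$, close an asymptotically optimal codebook under $G_N$ and add the zero vector. The rate grows by $O(N^{-1}\log k!)=o(1)$. Theorem 9 then gives the first claim.

The second claim follows from Theorems 10 and 11, and the third from Theorem 12. ∎

**Theorem 9.** *Every finite $G_N$-invariant set $C\subset\mathbb R^N$ containing $0$ is the codebook of a transparent codec that returns a nearest codeword almost everywhere.*

*Proof.* Set $Q(x)=x$ on $C$. Set $Q(x)=0$ when $x\notin C$ has two equal entries. Every other $x$ has trivial stabilizer. On each such orbit, send the lexicographically least element to its first nearest codeword in a fixed ordering, and extend by $Q(gx)=gQ(x)$. The resulting map is Borel, idempotent, and transparent. ∎

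**Theorem 10.** *Every point of $\mathcal R_2$ is achievable along any sequence of even sizes.*

*Proof.* A diagonal argument shows that the achievable set is closed, so it suffices to treat a coupling satisfying (1). Let $\nu$ be the law of $Y$, and fix $\delta>0$. Let $C$ contain $0$ and every $y\in\mathbb R^N$ such that
$$\prod_{i<N/2}\nu(y_i,y_{\bar i})\ge2^{-(H(Y)+\delta)N/2}.$$
Then $|C|\le2^{(H(Y)+\delta)N/2}+1$. The swap symmetry of $\nu$ makes $C$ invariant under $M_N$.

Given the Gaussian input, draw each $(y_i,y_{\bar i})$ independently from the coupling's conditional law given $(X_i,X_{\bar i})$. The expected total squared error is at most $ND$. By the law of large numbers, $y\in C$ with probability $1-o(1)$. On the remaining event, use the codeword $0$, which adds $o(N)$ to the expected error by Cauchy–Schwarz.

A nearest codeword does at least as well. Apply Theorem 9 and let $\delta\to0$. ∎

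**Theorem 11.** *If $(R,D)$ is achievable along multiples of $8$ that are not powers of two, then $(R,D)\in\mathcal R_2$.*

*Proof.* For $y\in\mathbb R^N$, let $\nu_y$ be the empirical law of $(y_i,y_{\bar i})$ over $i\in\Omega_N$. It is swap-symmetric.

I first bound its entropy when $y$ is a codeword. Suppose the $m$ unordered value pairs $\{y_i,y_{\bar i}\}$ take $\ell$ distinct values, with multiplicities $m_1,\dots,m_\ell$. Suppose also that $d$ of the $m$ pairs have unequal entries. Write $\eta$ for the entropy of $(m_j/m)_j$. Then
$$|M_Ny|=2^d\binom{m}{m_1,\dots,m_\ell},\qquad mH(\nu_y)=d+m\eta.$$
The codebook is $G_N$-invariant, and $G_N$ has index at most four in $M_N$ by Theorem 1. So $|M_Ny|\le4\cdot2^{N(R+o(1))}$. The multinomial coefficient is at least $\ell!$, which forces $\ell=O(m/\log m)$.

Under independent sampling from a type, that type is the most probable one [Cover and Thomas, 2006, Section 11.1]. There are $\binom{m+\ell-1}{\ell-1}=2^{o(m)}$ types, so the multinomial coefficient is at least $2^{m\eta-o(m)}$. Therefore, uniformly over codewords,
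$$H(\nu_y)\le2R+o(1). \tag{4}$$

I next find a codeword whose empirical law is close to the planar standard Gaussian $\gamma$. Let $W_2$ be the quadratic Wasserstein distance. Matching equal addresses gives
$$W_2^2(\nu_x,\nu_y)\le\|x-y\|^2/m.$$
Also, $W_2(\nu_X,\gamma)\to0$ in probability, because the law of large numbers gives both weak convergence and convergence of second moments.

Fix $\delta>0$. By Markov's inequality, the event $\|X-Q(X)\|^2\le N(D+\delta)$ has probability bounded away from zero for large $N$. It therefore contains inputs $x$ with $W_2(\nu_x,\gamma)=o(1)$. For $y=Q(x)$, the triangle inequality gives
$$W_2^2(\gamma,\nu_y)\le2(D+\delta)+o(1).$$
Together with (4), this shows that $(R,D+\delta)\in\mathcal R_2$. Let $\delta\to0$. ∎

**Theorem 12.** *The function $R_2$ satisfies the following bounds, where $(s)_+=\max(s,0)$.*

- *For $0<D<1$,*
$$R_2(D)\ge R_\infty(D)-\tfrac12+\tfrac{1}{2\ln2}\big(1-(1+\sqrt2)\sqrt D\big)_+^2.$$
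- *As $D\to0$,*
$$R_2(D)\le R_\infty(D)+\tfrac12\log_2\tfrac{5\pi e}{18\sqrt3}+o(1).$$

*Proof.* The first claim is a non-asymptotic form of the classical sphere bound [Gray and Neuhoff, 1998]. Take a coupling satisfying (1). For each value $y$, let $p_y=\Pr(Y=y)>0$ and $\sigma_y^2=\mathbb E[\|X-y\|^2\mid Y=y]$. On the disc of radius $\sqrt2\sigma_y$ about $y$, the Gaussian density is at most
$$\phi_y=\tfrac1{2\pi}\exp\!\big(-\tfrac12(\|y\|-\sqrt2\sigma_y)_+^2\big).$$
So $\Pr(\|X-y\|^2\le s\mid Y=y)\le\pi s\phi_y/p_y$ for $s\le2\sigma_y^2$. Integrating the tail gives
$$\sigma_y^2\ge\int_0^{2\sigma_y^2}\Big(1-\frac{\pi s\phi_y}{p_y}\Big)ds=2\sigma_y^2-\frac{2\pi\sigma_y^4\phi_y}{p_y}.$$
Hence $p_y\le2\pi\sigma_y^2\phi_y$. Taking logarithms and averaging,
$$H(Y)\ln2\ge-\mathbb E\ln\sigma_Y^2+\tfrac12\mathbb E(\|Y\|-\sqrt2\sigma_Y)_+^2.$$
Since $\mathbb E\sigma_Y^2\le2D$, Jensen's inequality bounds the first term below by $-\ln(2D)$. The $L^2$ triangle inequality gives $(\mathbb E\|Y\|^2)^{1/2}\ge\sqrt2-\sqrt{2D}$, and then bounds the second term below by $(1-(1+\sqrt2)\sqrt D)_+^2$. The resulting bound is continuous in $D$, so it extends to the closure $\mathcal R_2$.

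For the second claim, let $Y$ be the point nearest to $X$ in a hexagonal lattice of cell area $\alpha$, oriented so that the diagonal is a symmetry axis. As $\alpha\to0$, the lattice asymptotics of Linder and Zeger [1994] give
$$H(Y)=\log_2(2\pi e/\alpha)+o(1),\qquad \tfrac12\mathbb E\|X-Y\|^2=\Big(\tfrac5{36\sqrt3}+o(1)\Big)\alpha.$$
Replacing $Y$ by $0$ outside a large centered disc makes it finitely valued. This preserves symmetry, does not increase entropy, and changes the error arbitrarily little. Eliminating $\alpha$ gives the bound. ∎

### Checking a chain

#### Proof of Theorem 3

A permutation commutes with a block codec exactly when it maps blocks to blocks. Sufficiency follows from the symmetry of $Q_0$. For necessity, note that some output of $Q_0$ depends on another input, so by symmetry each output depends on every other input. Distinct addresses $i,j$ thus share a block exactly when output $i$ depends on input $j$. A commuting permutation preserves this relation.

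The image of one address under a chain is computable in polynomial time by integer division. A moved address refutes identity, and two addresses of one block sent to different blocks refute commutation. Both problems therefore lie in coNP.

If $n=1$, each step has a description of at least $k$ bits and yields a permutation of the $k$ address bits. Compose these permutations in $O(k)$ time per step. The chain is the identity exactly when the result is. It maps blocks to blocks exactly when the result preserves the set of the last $\beta$ bits.

If $n\ge3$, Theorem 14 reduces unsatisfiability of 3-CNF formulas to both problems. ∎

For the reduction, use shape $(n,2,\dots,2)$ with $k\ge6$ bits. Single out one bit $x_0$. For every other bit $x_i$, define the **wire** $y_i=x_i\oplus x_0$.

**Theorem 13.** *Fix an odd $n\ge3$. On any distinct wires, the gates $y_i\gets y_i\oplus y_j$ and $y_i\gets y_i\oplus y_jy_l$ are realized by chains whose length is bounded in terms of $n$ alone.*

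*Proof.* Each gate is a permutation $\theta$ of four bits: $x_0$, the bits of its wires, and possibly one unused bit. It fixes $0000$. It commutes with complementing all four bits, since complementing leaves the wires unchanged.

Theorem 4 gives $1_{4n}\otimes\theta\in M_{64n}^{++}$. By Theorem 1, a fixed chain realizes this permutation. Prepending an axis of length $2^{k-6}$ to each step applies $\theta$ to the last four bits of $[2^kn]$. Conjugating by one bit-permuting step applies it to any four bits. ∎

Reserve three wires $r_1,r_2,r_3$ as registers, and one further wire for each variable of a formula $F$. Algorithm 1 is the construction of Ben-Or and Cleve [1992] over $\mathbb F_2$.

```
Algorithm 1: emit(F, i, j)
    if F is a variable v:
        output the gate  r_i <- r_i XOR (v AND r_j)
    if F = NOT F1:
        emit(F1, i, j)
        output the gate  r_i <- r_i XOR r_j
    if F = F1 AND F2:
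        l <- the register index other than i and j
        repeat twice:
            emit(F1, i, l)
            emit(F2, l, j)
```

**Theorem 14.** *Fix an odd $n\ge3$. From a 3-CNF formula $F$, one can construct in polynomial time a chain on $2^kn$ items with the following properties:*

- *if $F$ is unsatisfiable, the chain is the identity;*
- *if $F$ is satisfiable, the chain does not map blocks to blocks.*

*Proof.* By induction on $F$, the gates of $emit(F,i,j)$ perform $r_i\gets r_i\oplus Fr_j$ and restore every other wire. The variable and negation cases are immediate. In the conjunction case, $r_l$ receives $F_2r_j$ twice and is restored, while $r_i$ receives
$$F_1r_l\oplus F_1(r_l\oplus F_2r_j)=F_1F_2r_j.$$

Write a formula with $c$ clauses as a balanced formula over conjunction and negation. Its conjunction depth is $\log_2c+O(1)$, so $emit(F,1,2)$ outputs $O(c^2)$ gates. Assign $r_2$ to the last address bit. Place $x_0$, the other registers, and the variables outside the last $\beta$ bits, adding unused bits as needed. Theorem 13 converts the gates into a chain of polynomial size.

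If $F$ is unsatisfiable, the chain fixes every address. Otherwise, take two addresses that differ only in the last bit and whose variable wires satisfy $F$. They share a block. The chain flips the bit of $r_1$ in exactly one of them, so their images lie in different blocks. ∎
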